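# The Exact Boundary of Tractable Steady-State Planning in Multichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state planning asks for a stationary policy that maximizes the expected average reward of a Markov decision process (MDP) subject to bounds on its long-run frequencies. Atia, Beckus, Alkhouri and Velasquez solved this problem in multichain MDPs for two classes of policies, gave a possibly suboptimal method for a third, and asked about arbitrary classes. We answer their question for all classes defined by which state-action pairs have positive long-run frequency. For families closed under disjoint copies, and assuming $\mathsf P\ne\mathsf{NP}$, the problem is solvable in polynomial time if and only if the achievable frequencies form a convex set and a qualitative special case is tractable. We also characterize convexity for all positive initial distributions by a condition on the transition graph.

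This gives polynomial-time synthesis over policies with one recurrent class, and over policies with any prescribed set of recurrent states. It also gives exact algorithms for the third class and for all stationary policies, with running times that are optimal under the Strong Exponential Time Hypothesis. With two recurrent classes, a single specification already makes the problem NP-hard.

## 1. Introduction

Many requirements on an autonomous agent concern the fraction of time it spends in given states. Stationary policies are attractive for meeting them because they need neither a clock nor memory. In a unichain MDP, the best such policy comes from one linear program (LP). In a multichain MDP, the frequencies returned by the classical LP may be unattainable by any stationary policy (Kallenberg, 1983).

Atia et al. (2020) addressed this by restricting the search to a domain $\Pi$ of stationary policies. They called the resulting problem steady-state policy synthesis, SSPS($\Pi$). Their main theorems solve it for edge-preserving (EP) and class-preserving (CP) policies. Both domains require the recurrent states to be exactly those in the terminal components of the MDP.

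For the larger domain of policies that are class-preserving up to unichain (CPU), they give a sufficient condition and a greedy procedure. For the still larger domain of transience-preserving (TP) policies, they give only a sufficient condition. Their Section 6.1 leaves arbitrary domains open.

**Summary of contributions.** We make three contributions.

First, we classify the complexity of SSPS($\Pi$) for domains defined by the support of the steady-state distribution (Theorem 1). These include all the domains above and the set of all stationary policies. We treat both the *exact* problem and a *relaxed* problem in which the specifications may be missed by $\epsilon$. One algorithm solves every tractable case of the exact problem (Theorem 2).

Second, we express the convexity condition of the classification in terms of the transition graph (Theorem 3). This yields new tractable domains, and exact algorithms for the domains left open (Theorem 4).

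Third, we prove lower bounds. Disjoint copies of any single non-convex instance give an NP-hard problem (Theorem 5). Our exponential running times are optimal under the Strong Exponential Time Hypothesis, SETH (Theorem 6).

In the table, $r_1,\dots,r_m$ are the terminal components, and $\kappa$ counts the states outside them that lie in an end component. All three $O^*$ bounds are tight under SETH.

| Domain | Earlier work | Exact problem | Relaxed problem |
|---|---|---|---|
| EP, CP | LP | polynomial | polynomial |
| Prescribed recurrent set | special cases | polynomial | polynomial |
| One recurrent class | special cases | polynomial | polynomial |
| CPU | greedy procedure | NP-hard; $O^*(\prod_k \lvert r_k\rvert)$ | polynomial |
| TP | sufficient condition | NP-hard | polynomial |
| All stationary policies | in NP; integer program | NP-hard; $O^*(2^{\lvert S\rvert})$ | NP-hard; $O^*(2^\kappa)$ |

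**Organization.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 formulates the problem. Section 5 states the classification and the algorithms, Section 6 states the lower bounds, and Section 7 concludes. Appendices A and B contain the proofs.

## 2. Preliminaries and Notation

An MDP $\mathcal M=(S,A,T,R,\beta)$ has a finite state set $S$, nonempty finite action sets $A(s)$, transition probabilities $T(s'|s,a)$, rewards $R(s,a)$ and an initial distribution $\beta$. All data are rational. The notation $O^*$ hides factors polynomial in the input length.

Let $\Gamma$ be the set of state-action pairs. For $U\subseteq S$, let $\Gamma_U$ be the set of pairs whose state lies in $U$. For $B\subseteq\Gamma$, let $S(B)$ be the set of states occurring in $B$. For $x\in\mathbb R^\Gamma$, put $x_s=\sum_a x_{sa}$, and write $x(L)$ for the total mass of a set $L$ of states or pairs.

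The *transition graph* has an edge $s\to s'$ if $T(s'|s,a)>0$ for some $a$. Its terminal strongly connected components (TSCCs) that are reachable from the support of $\beta$ are denoted $r_1,\dots,r_m$. Their union is $r$.

**Definition 1 (End components and patterns).** A nonempty set $C\subseteq\Gamma$ is an *end component* if all successors of its pairs lie in $S(C)$ and its pairs make $S(C)$ strongly connected. A *pattern* is a nonempty union of end components.

The union of two end components that share a state is an end component. Hence a pattern splits uniquely into state-disjoint end components, called its *components*. The union $\mathrm{ec}(D)$ of all end components contained in $D\subseteq\Gamma$ is computable in polynomial time (Courcoubetis & Yannakakis, 1995).

**Definition 2 (Steady-state distribution).** Let $\Pi_S$ be the set of randomized stationary policies. For $\pi\in\Pi_S$, let $T_\pi$ be the induced transition matrix and $T_\pi^\infty$ the Cesàro limit of its powers. The *steady-state distribution* of $\pi$ is
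$$\mathrm{Pr}^\infty_\pi(s,a)=(\beta^\top T_\pi^\infty)_s\,\pi(a|s).$$
The expected average reward of $\pi$ is $R\cdot \mathrm{Pr}^\infty_\pi$.

By the recurrent classes of $\pi$ we always mean those reached with positive probability from $\beta$. The support of $\mathrm{Pr}^\infty_\pi$ is a pattern. Its components are these classes together with the actions played in them.

**Definition 3 (Specifications).** A *specification* $(L,[l,u])$ requires $l\le x(L)\le u$. The label $L$ is a set of states or, as in Section 7.5 of Atia et al. (2020), a set of pairs. A list of specifications defines a polyhedron $\Phi$, and $\pi$ *meets* $\Phi$ if $\mathrm{Pr}^\infty_\pi\in\Phi$. Widening every interval by $\epsilon$ on both sides gives $\Phi_\epsilon$.

SETH states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. We use two published hardness results.

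- Positive One-in-Three SAT is NP-complete (Garey & Johnson, 1979, problem LO4). It asks for an assignment that makes exactly one variable true in each of a list of triples.
- Under SETH, Hitting Set on $n$ elements has no $O^*(2^{(1-\delta)n})$ algorithm for any $\delta>0$ (Cygan et al., 2016).

## 3. Related Work

When policies may use memory, constrained multichain MDPs are well understood. The LP theory goes back to Kallenberg (1983) and Hordijk and Kallenberg (1984). Krass and Vrieze (2002) realize target frequencies by switching between two stationary policies. Brázdil et al. (2014) give a polynomial-time algorithm for multiple average rewards, and Křetínský (2021) adds temporal-logic constraints. The policies produced by these methods are not stationary in general.

For stationary policies, LP solutions cover ergodic MDPs (Akshay et al., 2013), policies that induce an irreducible chain (Velasquez, 2019), and EP and CP policies (Atia et al., 2020). Velasquez et al. (2021) use integer programming for deterministic policies.

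The closest work on all stationary policies is the NP upper bound of Chatterjee (2007) and the MultiGain encoding of Brázdil et al. (2015). That encoding decides feasibility by a mixed integer program with a disjunction for every state-action pair. Our Lemma 1 restates it one support at a time, and we include a proof for completeness. Our contribution is to determine when the search over supports can be avoided. We know of no earlier classification of this kind.

Bodirsky, Jonsson and von Oertzen (2012) proved that a form of convexity governs the complexity of linear programming extended by finitely many fixed semilinear relations. Theorem 5 adapts their reduction from One-in-Three SAT. Their tractability theorem does not apply here, because our relation is part of the input and may have exponentially many pieces.

Three further ideas come from earlier work. Alternating a largest-support LP with combinatorial pruning was used for continuous Petri nets by Fraca and Haddad (2015). Encoding truth assignments by closed sets of states is in the spirit of Tsitsiklis (2007), who showed that checking the unichain condition is hard. Perturbing a solution to full support, which we do for the relaxed problem, appears in Brázdil et al. (2014).

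## 4. Synthesis over General Domains: Problem Formulation

### 4.1 Challenges and Limitations

The greedy CPU procedure of Atia et al. (2020) solves an LP and then forces additional pairs into the support until the support is connected in each TSCC. Sometimes pairs have to be removed instead.

**Example 1.** An agent starts at a hub $h$ and moves to either $a$ or $b$. At each of these states it may loop or return to $h$. The reward is $1$ at $a$ and $0$ elsewhere. The specifications are $x_h=0$ and $x_a\le 1/2$.

No EP or CP policy is feasible. The classical LP has the unique optimum $x_a=x_b=1/2$, whose support is disconnected. Forcing any connecting pair into the support gives $x_h>0$, so the LP becomes infeasible. Yet the CPU policy that moves to $b$ and stays there meets the specifications.

### 4.2 Problem Setup

**Definition 4 (Domain).** A set $\mathcal B$ of patterns defines the *domain*
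$$\Pi(\mathcal B)=\{\pi\in\Pi_S:\operatorname{supp}\mathrm{Pr}^\infty_\pi\in\mathcal B\}.$$
We write $\mathcal P=\{\mathrm{Pr}^\infty_\pi:\pi\in\Pi(\mathcal B)\}$, and $\overline{\mathcal P}$ for its closure.

The first four domains below are those of Atia et al. (2020).

| Domain | Allowed patterns $B$ |
|---|---|
| $\Pi_{EP}$ | $B=\Gamma_r$ |
| $\Pi_{CP}$ | the components have state sets $r_1,\dots,r_m$ |
| $\Pi_{CPU}$ | exactly one component in each $r_k$, and no others |
| $\Pi_{TP}$ | $B\subseteq\Gamma_r$ |
| $\Pi_S$ | all patterns |
| $\Pi[U]$, for a given $U\subseteq S$ | $S(B)=U$ |
| $\Pi_{UC}$ | exactly one component |

**Definition 5 (Exact and relaxed SSPS).** The input consists of $(\mathcal M,\mathcal B)$, specifications $\Phi$, and a rational $\epsilon\in(0,1)$ written in binary. Let $v^*=\sup\{R\cdot x:x\in\mathcal P\cap\Phi\}$, where $\sup\emptyset=-\infty$.

- The *exact* problem is to decide whether $\mathcal P\cap\Phi\neq\emptyset$. If so, one must compute $v^*$, decide whether it is attained, and return a policy in $\Pi(\mathcal B)$ that meets $\Phi$. Its reward must be $v^*$ if the supremum is attained, and at least $v^*-\epsilon$ otherwise.
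- The *relaxed* problem is to return a policy in $\Pi(\mathcal B)$ that meets $\Phi_\epsilon$ with reward at least $v^*-\epsilon$, or to report correctly that $\mathcal P\cap\Phi=\emptyset$.

**Definition 6 (Kernel).** For $D\subseteq\Gamma$, the *kernel* $K(D)$ is the union of the supports of all $x\in\mathcal P$ with $\operatorname{supp}x\subseteq D$.

Computing $K(D)$ is the qualitative case of SSPS. It asks which pairs can have positive frequency when those outside $D$ must have frequency zero.

**Definition 7 (Family).** A *family* $\mathfrak F$ is a set of encoded pairs $(\mathcal M,\mathcal B)$ in which the rewards are unrestricted. The encoding lists $\mathcal M$ explicitly and may describe $\mathcal B$ implicitly.

Let $\mathcal M^N$ consist of $N$ disjoint copies of $\mathcal M$, each with initial mass $1/N$. Let $\mathcal B^N$ consist of the patterns whose restriction to every copy lies in $\mathcal B$. The family is *closed under copies* if, for each fixed member, it contains all $(\mathcal M^N,\mathcal B^N)$, with encodings computable in time polynomial in $N$.

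Each of the first six domains in the table, taken over all MDPs, gives a family closed under copies. A family may also restrict the MDPs.

## 5. Linear Programming Based Solutions

Our main result is the following classification.

**Theorem 1.** *Assume $\mathsf P\neq\mathsf{NP}$, and let $\mathfrak F$ be closed under copies.*

1. *Exact SSPS on $\mathfrak F$ is solvable in polynomial time if and only if $\mathcal P$ is convex for every member and $K(D)$ is computable in polynomial time from the member and $D$.*
2. *Relaxed SSPS on $\mathfrak F$ is solvable in polynomial time if and only if $\overline{\mathcal P}$ is convex for every member and $K(\Gamma)$ is computable in polynomial time.*

*The "if" directions hold for every family and need no complexity assumption.*

### 5.1 SSPS($\Pi$): Synthesis over Convex Domains

For a pattern $B$, let $Q(B)$ be the set of nonnegative $(x,y)\in\mathbb R^\Gamma\times\mathbb R^\Gamma$ such that
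$$
\begin{aligned}
&\text{(i)} && x_{s'}=\sum_{(s,a)}x_{sa}T(s'|s,a) && \forall s'\in S,\\
&\text{(ii)} && x_{s'}+y_{s'}=\beta_{s'}+\sum_{(s,a)}y_{sa}T(s'|s,a) && \forall s'\in S,\\
&\text{(iii)} && x_{sa}=0 && \forall (s,a)\notin B,\\
&\text{(iv)} && y_{sa}=0 && \forall (s,a)\notin B\text{ with }s\in S(B).
\end{aligned}
$$
Constraints (i) and (ii) form the classical multichain LP. Summing (ii) over all states gives $x(\Gamma)=1$. Constraint (iv) prevents the flow $y$ from leaving a component of $B$.

Let $X(B)$ be the projection of $Q(B)$ onto $x$, which is a rational polytope. Put
$$X^\circ(B)=\{x\in X(B):\operatorname{supp}x=B\}.$$
We call $B$ *realizable* if $X^\circ(B)\neq\emptyset$. From a solution we read off the usual policy $\pi=\pi(x,y)$:
$$
\pi(a|s)=\begin{cases}x_{sa}/x_s & \text{if } x_s>0,\\ y_{sa}/y_s & \text{if } x_s=0<y_s,\\ \text{arbitrary} & \text{otherwise.}\end{cases}\tag{1}
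$$

A nonempty polytope of nonnegative vectors has a point whose support contains the supports of all its points. Such a point is found by maximizing each coordinate and averaging the maximizers. In particular, realizability can be tested in polynomial time.

**Algorithm 1 (Support pruning).**

1. Set $B\leftarrow K(\Gamma)$.
2. If $B=\emptyset$ or $X(B)\cap\Phi=\emptyset$, return "infeasible".
3. Find a point $x^\circ\in X(B)\cap\Phi$ of largest support.
4. If $\operatorname{supp}x^\circ=B$, return $(B,x^\circ)$. Otherwise set $B\leftarrow K(\operatorname{supp}x^\circ)$ and go to step 2.

**Theorem 2.** *Let $\mathcal P$ be convex and let $\Phi$ be any rational polyhedron. Algorithm 1 stops within $|\Gamma|+1$ rounds. It returns "infeasible" if and only if $\mathcal P\cap\Phi=\emptyset$. Otherwise its output satisfies*
$$x^\circ\in\mathcal P\cap\Phi\qquad\text{and}\qquad\overline{\mathcal P\cap\Phi}=X(B)\cap\Phi .$$
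*Exact SSPS is therefore solvable in polynomial time with $O(|\Gamma|)$ calls to $K$.*

No strict feasibility condition is required.

### 5.2 Recognizing Convex Domains

**Definition 8 (Coherence).** A set $\mathcal B$ of patterns is *coherent* if it is closed under unions and, for all $B'\subseteq B$ in $\mathcal B$ and every component $C$ of $B$:

- $C$ contains a component of $B'$;
- every path in the transition graph that starts in $S(C)$ and stops at its first visit to $S(B')$ stops in $S(C)$.

A pattern $B$ is *attracting* if $S(B)$ is reachable from every state. Neither coherence nor attraction depends on $\beta$ or on the values of the positive transition probabilities.

**Theorem 3.** *Fix the transitions of $\mathcal M$ and a set $\mathcal B$ of patterns.*

1. *If $\mathcal B$ is coherent, then $\mathcal P$ is convex for every $\beta$. Moreover, $K(D)$ is the largest member $B_D$ of $\mathcal B$ contained in $D$ if that member exists and is realizable, and is empty otherwise.*
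2. *The set $\mathcal P$ is convex for every $\beta$ of full support if and only if the attracting members of $\mathcal B$ form a coherent set.*

### 5.3 SSPS($\Pi_{CPU}$) and SSPS($\Pi_S$): Synthesis over Larger Domains

The larger domains are not convex in general, but they are unions of coherent ones.

**Theorem 4.** *Let $\mathcal M$ be an arbitrary MDP, and put $\kappa=|S(\mathrm{ec}(\Gamma))\setminus r|$.*

1. *Exact SSPS is solvable in polynomial time over $\Pi[U]$ for any given $U$, and over $\Pi_{EP}$, $\Pi_{CP}$ and $\Pi_{UC}$.*
2. *Exact SSPS over $\Pi_{CPU}$ is solvable in time $O^*(\prod_{k}|r_k|)$. This is polynomial for any fixed number of TSCCs.*
3. *Exact SSPS over $\Pi_S$ and over $\Pi_{TP}$ is solvable in time $O^*(2^{|S|})$.*
4. *Relaxed SSPS is solvable in polynomial time over $\Pi_{CPU}$ and $\Pi_{TP}$, and in time $O^*(2^\kappa)$ over $\Pi_S$.*

For $\Pi_{CPU}$, we choose one state in each TSCC that must be recurrent, and run Algorithm 1 for each choice. In Example 1, the first round reduces the support to the two loops. If $b$ was chosen, the kernel then discards the loop at $a$, and the second round returns the feasible policy. The choices $a$ and $h$ are reported infeasible.

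### 5.4 Additional Insights

**Target distributions.** A target distribution on the states fixes the recurrent set $U$. By Theorem 4(1), one can decide in polynomial time whether a stationary policy achieves it in an arbitrary multichain MDP. Akshay et al. (2013) proved this for ergodic MDPs.

**When larger domains help.** The proof of Theorem 4(4) shows that the EP, CP, CPU and TP domains all satisfy $X^\circ(\Gamma_r)\subseteq\mathcal P\subseteq X(\Gamma_r)$. Suppose some EP policy meets $\Phi$. Mixing its distribution with an optimal point of $X(\Gamma_r)\cap\Phi$ shows that all four domains have the same value $v^*$. Their values can differ only when no EP policy is feasible.

## 6. Lower Bounds

The first result supplies the hardness half of Theorem 1.

**Theorem 5.** *Fix a single pair $(\mathcal M,\mathcal B)$. Consider inputs consisting of $(\mathcal M^N,\mathcal B^N)$ and specifications $\Phi$.*

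1. *If $\mathcal P$ is not convex, it is NP-hard to decide whether some policy in $\Pi(\mathcal B^N)$ meets $\Phi$.*
2. *If $\overline{\mathcal P}$ is not convex, there is a constant $c>0$ for which it is NP-hard to distinguish the case that some such policy meets $\Phi$ from the case that none meets $\Phi_{c/N}$.*

For the named domains we obtain sharper bounds.

**Theorem 6.** *The following hold with labels that are sets of states.*

1. *Given an MDP and a state $g$, it is NP-hard to distinguish whether $\{\mathrm{Pr}^\infty_\pi(g):\pi\in\Pi_S\}$ equals $[0,1]$ or is contained in $\{0,1\}$. This holds even if no policy has more than two recurrent classes. Hence relaxed SSPS over $\Pi_S$ is NP-hard with one specification, for every $\epsilon<1/2$.*
2. *Feasibility over $\Pi_{TP}$ is NP-hard with two specifications and a strongly connected transition graph.*
3. *Feasibility over $\Pi_{CPU}$ is NP-hard with three states per TSCC. Under SETH, feasibility over $\Pi_{CPU}$ in general MDPs has no $O^*((\prod_k|r_k|)^{1-\delta})$ algorithm for any $\delta>0$.*
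4. *Under SETH, neither exact nor relaxed SSPS over $\Pi_S$ has an $O^*(2^{(1-\delta)|S|})$ algorithm for any $\delta>0$. The same holds with $\kappa$ in place of $|S|$.*

The feasibility problems over these three domains lie in NP: guess an allowed pattern $B$ and test whether $X^\circ(B)\cap\Phi\ne\emptyset$. They are therefore NP-complete.

## 7. Conclusion

The tractability of edge- and class-preserving synthesis extends to every convex domain with an efficiently computable kernel. Among families closed under copies, it extends no further unless $\mathsf P=\mathsf{NP}$. Decomposing into convex domains gives exact algorithms for CPU policies and for all stationary policies, with optimal exponents under SETH.

The classification does not cover domains that also restrict behavior in transient states, such as deterministic policies. Its hardness half uses labels on state-action pairs and an unbounded number of specifications. A classification for a fixed number of specifications remains open.

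## Appendix A. Technical Lemmas

Vectors indexed by states are row vectors below. Let $(x,y)\in Q(B)$ and let $C$ be a component of $B$. By (iv), all $y$-flow from $S(C)$ stays in $S(C)$. Summing (ii) over $S(C)$ therefore gives
$$x(C)=\beta(S(C))+\sum_{s\notin S(C)}\sum_{a} y_{sa}\,T(S(C)\mid s,a).\tag{2}$$

**Lemma 1** (cf. Brázdil et al., 2015).

1. *If $(x,y)\in Q(B)$ and $\operatorname{supp}x=B$, then the policy (1) satisfies $\mathrm{Pr}^\infty_\pi=x$.*
2. *If $x=\mathrm{Pr}^\infty_\pi$ for some $\pi\in\Pi_S$, then $x\in X(\operatorname{supp}x)$.*

*Proof.* For part 1, we have $x_{sa}=x_s\pi(a|s)$ at every state. By (i), the vector $(x_s)$ is stationary for $T_\pi$. For each component $C$ of $B$, the set $S(C)$ is a closed irreducible class of $T_\pi$.

Let $F=S\setminus S(B)$, and let $Z$ be the restriction of $T_\pi$ to $F$. On $F$ we have $y_{sa}=y_s\pi(a|s)$, and by (iv) no $y$-flow enters $F$ from $S(B)$. Thus (ii) reads $y_F=\beta_F+y_FZ$. Iterating gives
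$$y_F\ge v:=\sum_{t\ge0}\beta_FZ^t.$$
So $v$ is finite and the chain leaves $F$ almost surely. It is absorbed in $S(C)$ with probability
$$p_C=\beta(S(C))+\sum_{s\in F}v_s\,T_\pi(S(C)\mid s).$$
By (2), $x(C)\ge p_C$. Both sides sum to $1$ over the components, so $x(C)=p_C$ for every $C$. An irreducible class has a unique stationary distribution, and hence $\mathrm{Pr}^\infty_\pi=x$.

For part 2, let $\mu=(x_s)$ and $B=\operatorname{supp}x$. Constraints (i) and (iii) are immediate. The nonnegative vectors $u^{(N)}=\frac1N\sum_{n=1}^N\sum_{t=0}^{n-1}\beta T_\pi^t$ satisfy
$$u^{(N)}(I-T_\pi)=\beta-\frac1N\sum_{n=1}^N\beta T_\pi^n\longrightarrow\beta-\mu .$$
The cone $\{u(I-T_\pi):u\ge0\}$ is finitely generated, hence closed. So $u(I-T_\pi)=\beta-\mu$ for some $u\ge0$. Then $y_{sa}=u_s\pi(a|s)$ satisfies (ii). It satisfies (iv) because $x_s>0$ and $x_{sa}=0$ imply $\pi(a|s)=0$. ∎

If $B$ is realizable, then $X^\circ(B)$ is a relatively open subset of $X(B)$. It is also dense in $X(B)$, since mixing any point with a point of support $B$ gives support $B$. Lemma 1 therefore yields
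$$\mathcal P=\bigcup_{B\in\mathcal B}X^\circ(B),\qquad \overline{\mathcal P}=\bigcup_{B\in\mathcal B\text{ realizable}}X(B).\tag{3}$$
Rational points are dense in each $X^\circ(B)$, and hence in $\mathcal P$.

**Lemma 2.** *The set $\mathcal P$ is convex if and only if, for all $x,x'\in\mathcal P$, the pattern $B=\operatorname{supp}x\cup\operatorname{supp}x'$ lies in $\mathcal B$ and $x,x'\in X(B)$.*

*Proof.* Every point $(1-t)x+tx'$ with $0<t<1$ has support $B$. By (3), these points all lie in $\mathcal P$ exactly when $B\in\mathcal B$ and they all lie in $X(B)$. Since $X(B)$ is closed and convex, the last condition is equivalent to $x,x'\in X(B)$. ∎

**Lemma 3.** *Let $B$ be a pattern with $X(B)\ne\emptyset$, and let $B^\circ$ be the largest support of a point of $X(B)$. Then $B^\circ$ is a realizable pattern and $Q(B)\subseteq Q(B^\circ)$.*

*Proof.* Let $(x,y)\in Q(B)$ and let $C$ be a component of $B$ with $x(C)>0$. Let $\sigma$ play the actions of $C$ uniformly, and let $T_C$ be its irreducible transition matrix on $S(C)$. Form $x'$ from $x$ by replacing its entries on $C$ with the stationary state-action distribution of $\sigma$, scaled to mass $x(C)$.

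The vector $d=(x_s-x'_s)_{s\in S(C)}$ sums to zero. By irreducibility, $d=u(I-T_C)$ for some $u$. Adding a multiple of the positive stationary vector makes $u\ge0$. Add $u_s\sigma(a|s)$ to $y_{sa}$ for each $(s,a)\in C$, and call the result $y'$. Then $(x',y')\in Q(B)$, and $x'$ is positive on all of $C$.

Thus $B^\circ$ is a union of components of $B$. Constraint (iv) for $B$ then implies (iv) for $B^\circ$, and (iii) for $B^\circ$ holds by the definition of $B^\circ$. So $Q(B)\subseteq Q(B^\circ)$. A point of largest support shows that $B^\circ$ is realizable. ∎

For vectors $p,q$, put $J(p,q)=\{p+t(q-p):1/5\le t\le4/5\}$.

**Lemma 4.** *If $\mathcal P$ is not convex, there are rational $p\ne q$ in $\mathcal P$ with $J(p,q)\cap\mathcal P=\emptyset$. If $\overline{\mathcal P}$ is not convex, they can be chosen with $J(p,q)\cap\overline{\mathcal P}=\emptyset$.*

*Proof.* For the first claim, choose $B_1,B_2\in\mathcal B$, $p_0\in X^\circ(B_1)$, $q_0\in X^\circ(B_2)$ and $t_0\in(0,1)$ with $p_0+t_0(q_0-p_0)\notin\mathcal P$. Put $B=B_1\cup B_2$. Either $B\notin\mathcal B$, or this point lies outside the closed set $X(B)$. Both conditions survive small changes of $p_0$ and $q_0$ within $X^\circ(B_1)$ and $X^\circ(B_2)$. We may therefore take $p_0$ and $q_0$ rational.

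By (3), the set of $t\in[0,1]$ with $p_0+t(q_0-p_0)\in\mathcal P$ has the form $\{0,1\}\cup I$. Here $I$ is empty or a closed interval, possibly a point, with rational endpoints. This set omits $t_0$. The endpoints of the maximal omitted interval around $t_0$ give $p$ and $q$.

For the second claim, a closed non-convex set contains two distinct points $p_0,q_0$ whose open segment misses the set. The compact set $J(p_0,q_0)$ then has positive distance from $\overline{\mathcal P}$. Choose rational $p,q\in\mathcal P$ sufficiently close to $p_0,q_0$. ∎

## Appendix B. Proof of Main Theorems

Theorem 1 is proved after Theorem 5, on which it depends.

### Proof of Theorem 2

If $K(D)$ is nonempty, it is the support of an average of finitely many points of $\mathcal P$. By convexity it is a realizable member of $\mathcal B$. So in every round, $B$ is empty or a realizable member of $\mathcal B$.

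We show by induction that every $x\in\mathcal P\cap\Phi$ has support in $B$. This holds initially. Suppose it holds in a round with $B\neq\emptyset$. Applying Lemma 2 to $x$ and a point of $X^\circ(B)$ gives
$$\mathcal P\cap\Phi\subseteq X(B)\cap\Phi.\tag{4}$$
Hence $\operatorname{supp}x\subseteq\operatorname{supp}x^\circ$. By the definition of the kernel, $\operatorname{supp}x\subseteq K(\operatorname{supp}x^\circ)$, which completes the induction.

It follows that the answer "infeasible" is always correct. Each update strictly shrinks $B$, which bounds the number of rounds.

Suppose $(B,x^\circ)$ is returned. For $x\in X(B)\cap\Phi$ and $0<\lambda\le1$, we have
$$(1-\lambda)x+\lambda x^\circ\in X^\circ(B)\cap\Phi\subseteq\mathcal P\cap\Phi.$$
Together with (4), this proves both displayed claims of the theorem.

Thus $v^*$ is the maximum of $R\cdot x$ over $X(B)\cap\Phi$. Mix a maximizer with $x^\circ$, giving $x^\circ$ the weight
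$$\lambda=\frac{\epsilon}{1+2\|R\|_\infty},\tag{5}$$
and mix the corresponding vectors $y$ in the same way. By Lemma 1, formula (1) gives a policy in $\Pi(\mathcal B)$ that meets $\Phi$ and has reward at least $v^*-\epsilon$.

To decide attainment, run the algorithm again with $\Phi\cap\{x:R\cdot x\ge v^*\}$. If it returns a point, that point gives an optimal policy. Every LP uses only the input data and possibly $v^*$, so all bit lengths are polynomial. ∎

### Proof of Theorem 3

**Part 1.** We first prove the following claim: if $x\in\mathcal P$ has support $B'$ and $B'\subseteq B\in\mathcal B$, then $B$ is realizable and $x\in X(B)$.

Let $x=\mathrm{Pr}^\infty_\pi$. Under $\pi$ the chain reaches $S(B')$ almost surely, and it enters $S(B)$ no later. Suppose it first enters $S(B)$ in the component $C$. By coherence, its first visit to $S(B')$ is in $S(C)$. It is then absorbed in a component of $B'$ contained in $C$. Since the first-entry events partition the sample space up to a null set, the probability of first entry in $C$ equals $x(C)$. This number is positive because $C$ contains a component of $B'$.

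Let $w$ be the vector that, on each component $C$ of $B$, equals the stationary distribution of uniform play on $C$ scaled to mass $x(C)$. For $0<t\le1$, put $x^t=(1-t)x+tw$. This vector satisfies (i), has support $B$, and has $x^t(C)=x(C)$ for each $C$.

Consider the policy that follows $\pi$ outside $S(B)$ and plays $x^t_{sa}/x^t_s$ inside. It has the same first-entry probabilities as $\pi$. Each $S(C)$ is closed and irreducible under it, with stationary distribution proportional to $x^t$. Its steady-state distribution is therefore $x^t$. By Lemma 1, $x^t\in X^\circ(B)$. Letting $t\to0$ proves the claim.

Closure under unions, the claim and Lemma 2 give convexity. Closure under unions also shows that $B_D$ exists whenever some member of $\mathcal B$ lies in $D$. If $K(D)\ne\emptyset$, the claim shows that $B_D$ is realizable. If $B_D$ is realizable, then $K(D)=B_D$ by maximality.

**Part 2.** For a pattern $B$, let $\sigma_B$ play uniformly among the pairs of $B$ on $S(B)$, and uniformly among all actions elsewhere. Let $\beta$ have full support. Every realizable pattern is then attracting. Conversely, if $B$ is attracting, the steady-state distribution of $\sigma_B$ has support $B$. So only attracting members contribute to $\mathcal P$, and the "if" direction follows from part 1.

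Now assume convexity for every $\beta$ of full support. By Lemma 2, the attracting members of $\mathcal B$ are closed under unions. Let $B'\subseteq B$ be two of them, and let $C$ be a component of $B$.

Suppose some path from $s\in S(C)$ first visits $S(B')$ outside $S(C)$. Started at $s$, the policy $\sigma_{B'}$ follows this path with a probability $\eta>0$ that does not depend on $\beta$. It then remains in a component of $B'$ that is state-disjoint from $C$. Its steady-state distribution $x'$ thus satisfies $x'(C)\le1-\eta\beta_s$.

On the other hand, Lemma 2 gives $x'\in X(B)$, so $x'(C)\ge\beta_s$ by (2). These bounds conflict when $\beta_s>1/(1+\eta)$. Hence the path condition holds.

Since $B'$ is attracting, at least one path leads from $S(C)$ to $S(B')$. Its first visit to $S(B')$ lies in $S(C)$, so $C$ contains a component of $B'$. ∎

### Proof of Theorem 4

By Theorems 2 and 3, exact SSPS is polynomial over any coherent $\mathcal B$ for which $B_D$ is computable in polynomial time. We use two kinds of such sets.

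*Prescribed recurrent set.* The patterns with $S(B)=U$ are closed under unions. Two of them have the same states, so every component of the larger contains a component of the smaller, and the paths in Definition 8 have length zero. This set is therefore coherent. Here $B_D=\mathrm{ec}(D\cap\Gamma_U)$ if that set has state set $U$. Otherwise no member lies in $D$.

The EP and CP patterns are union-closed subsets of this set for $U=r$, so they are coherent too. For them, $B_D=\mathrm{ec}(D\cap\Gamma_r)$ if this is an allowed pattern, and otherwise no member lies in $D$.

*Prescribed roots.* Let $V$ be either a single state or a set $\{z_1,\dots,z_m\}$ with $z_k\in r_k$. Let $\mathcal B_V$ consist of the patterns $B$ such that $V\subseteq S(B)$ and every component contains a state of $V$. This set is closed under unions.

Let $B'\subseteq B$ lie in $\mathcal B_V$, and let $C$ be a component of $B$. Then $C$ contains the component of $B'$ through its root. For a single root, $S(B')\subseteq S(C)$, so the path condition holds. In the other case, $S(C)\subseteq r_k$ for some $k$, and paths from $S(C)$ stay in $r_k$. The only component of $B'$ that meets $r_k$ is the one through $z_k$, so the path condition holds again.

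Thus $\mathcal B_V$ is coherent. Its largest member in $D$ is the union of the components of $\mathrm{ec}(D)$ that meet $V$, provided they cover $V$. Otherwise no member lies in $D$.

**Parts 1 to 3.** The exact problem over a finite union of domains is solved by solving each piece. The value is the largest of the values, and it is attained exactly when it is attained in a piece of largest value.

The domain $\Pi_{UC}$ is the union of $\Pi(\mathcal B_V)$ over the $|S|$ single roots. The domain $\Pi_{CPU}$ is the union over the $\prod_k|r_k|$ choices of one root per TSCC. The domains $\Pi_S$ and $\Pi_{TP}$ are the unions of $\Pi[U]$ over $U\subseteq S$ and $U\subseteq r$, respectively.

**Part 4.** We use the following *mixing step*. Let $x^*\in X(B)\cap\Phi$ and $x^\circ\in X^\circ(B)$. Their mixture with weight (5) on $x^\circ$ lies in $X^\circ(B)\cap\Phi_\epsilon$ and has reward at least $R\cdot x^*-\epsilon$. Lemma 1 turns it into a policy.

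The uniform policy shows that $\Gamma_r$ is realizable. Constraint (iv) is vacuous for $\Gamma_r$, so $X(B)\subseteq X(\Gamma_r)$ for every pattern $B\subseteq\Gamma_r$. Hence the EP, CP, CPU and TP domains all satisfy
$$X^\circ(\Gamma_r)\subseteq\mathcal P\subseteq X(\Gamma_r).$$
If $X(\Gamma_r)\cap\Phi$ is empty, report infeasibility. Otherwise maximize the reward over it and apply the mixing step.

For $\Pi_S$, let $W=S(\mathrm{ec}(\Gamma))\setminus r$. For $U\subseteq W$, put $B(U)=\mathrm{ec}(\Gamma_U)\cup\Gamma_r$. Let $x$ be the distribution of a stationary policy, with support $B$, and take $U=S(B)\setminus r$. Every component of $B$ lies inside $r$ or is disjoint from it. So $B\subseteq B(U)$ and $S(B(U))=U\cup r$.

Constraint (iv) for $B(U)$ concerns only states of $U$, where it follows from (iv) for $B$. Thus $x\in X(B(U))$.

Maximize the reward over each of the $2^\kappa$ sets $X(B(U))\cap\Phi$. If all are empty, report infeasibility. Otherwise the best maximizer has reward at least $v^*$. By Lemma 3 it lies in $X(B^\circ)$ for a realizable pattern $B^\circ$ computable in polynomial time. Apply the mixing step to $B^\circ$. ∎

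### Proof of Theorem 5

Take $p,q$ from Lemma 4 and a coordinate $e_0$ with $p_{e_0}\ne q_{e_0}$. Put
$$\tau(x)=\frac{x_{e_0}-p_{e_0}}{q_{e_0}-p_{e_0}}.$$
Given an instance of Positive One-in-Three SAT with $n$ variables, consider the following system in $x^1,\dots,x^n\in\mathcal P$:
$$
\begin{aligned}
&x^i=p+\tau(x^i)(q-p),\qquad 0\le\tau(x^i)\le1 &&\text{for each variable } i,\\
&\tau(x^i)+\tau(x^j)+\tau(x^k)=1 &&\text{for each triple }\{i,j,k\}.
\end{aligned}\tag{6}
$$

A satisfying assignment gives a solution, using $q$ for true and $p$ for false. Conversely, in any solution each $\tau(x^i)$ is below $1/5$ or above $4/5$. Three low values sum to less than $3/5$, and two high values sum to more than $8/5$. So every triple has exactly one high value, and the instance is satisfiable.

In part 2, $J(p,q)$ has positive distance from $\mathcal P$ in the maximum norm. Fix a positive rational $\gamma\le1/10$ smaller than this distance. Suppose each constraint in (6) holds up to error $\gamma$. Then each $\tau(x^i)$ is at least $-\gamma$ and still avoids $[1/5,4/5]$. Since $3/5<1-\gamma$ and $8/5-\gamma>1+\gamma$, the instance is again satisfiable.

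It remains to express (6) by labels. Write each equation as two inequalities. Up to renaming the vectors, only finitely many inequalities occur, and each involves at most three vectors. Multiply each by a positive integer and add multiples of the identities $x^i(\Gamma)=1$. This brings it to the form
$$\sum_{i}\sum_{e\in\Gamma}c_{ie}\,x^i_e\le b,\qquad c_{ie}\in\{0,\dots,H\},\tag{7}$$
where $H$ depends only on $(\mathcal M,\mathcal B)$.

Take $N=nH$ copies, indexed by $(i,h)$ with $1\le h\le H$. The steady-state distributions of $\Pi(\mathcal B^N)$ are exactly the vectors $(x^{i,h}/N)_{i,h}$ with all $x^{i,h}\in\mathcal P$. We use two kinds of specification.

- For each $i$, $h\ge2$ and $e\in\Gamma$, the label consists of $e$ in copy $(i,1)$ and $\Gamma\setminus\{e\}$ in copy $(i,h)$. Its interval is $[1/N,1/N]$. This says that $x^{i,1}_e=x^{i,h}_e$.
- For each inequality (7), the label contains, for all $i$ and $e$, the pair $e$ in the copies $(i,1),\dots,(i,c_{ie})$. Its interval is $[0,b/N]$.

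These specifications are feasible exactly when (6) is, which proves part 1.

If they hold up to error $c/N$, the vectors $x^{i,1}$ satisfy each inequality (7), and hence (6), up to error $c(1+3H|\Gamma|)$. Taking $c=\gamma/(1+3H|\Gamma|)$ proves part 2. ∎

### Proof of Theorem 1

**Part 1.** Sufficiency is Theorem 2. Conversely, suppose exact SSPS is polynomial. By Theorem 5(1) and closure under copies, $\mathcal P$ is convex for every member.

To test whether $e\in K(D)$, use the specification $(\Gamma\setminus D,[0,0])$ and let the reward be the indicator of $e$. Then $e\in K(D)$ exactly when $v^*>0$.

**Part 2.** For sufficiency, let $B=K(\Gamma)$. If $B=\emptyset$, the domain is empty. Otherwise the convex set $\overline{\mathcal P}$ contains a point of support $B$, and such points are dense in it.

By (3), each such point lies in $X(B')$ for a realizable $B'\in\mathcal B$. This forces $B\subseteq B'$, while $B'\subseteq K(\Gamma)=B$. Hence $B$ is a realizable member of $\mathcal B$ and $\overline{\mathcal P}=X(B)$. If $X(B)\cap\Phi$ is empty, report infeasibility. Otherwise maximize the reward over it and apply the mixing step from the proof of Theorem 4.

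Conversely, suppose relaxed SSPS is polynomial. Running the algorithm with $\epsilon=c/N$ would distinguish the two cases of Theorem 5(2). So $\overline{\mathcal P}$ is convex for every member.

To test whether $e\in K(\Gamma)$, use no specifications and let the reward be the indicator of $e$. A report of infeasibility means that $K(\Gamma)=\emptyset$. Otherwise, by (3), $v^*$ is the value of an LP over some $Q(B)$. By the standard bound on the size of LP vertices, $v^*$ is either $0$ or at least $2^{-\ell}$, where $\ell$ is a fixed polynomial in the size of $\mathcal M$.

Run the algorithm with $\epsilon=2^{-\ell-1}$. The returned policy gives $e$ positive frequency exactly when $e\in K(\Gamma)$. This can be checked on the graph of its Markov chain. ∎

### Proof of Theorem 6

**Part 1.** Take a 3-CNF formula with clauses $1,\dots,k$. A *conflict* is a pair of occurrences of complementary literals. We may assume there is at least one, since otherwise the formula is satisfiable.

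The MDP has an initial state $\iota$, a hub $h$, and states $c_1,\dots,c_k$ and $c_{k+1}=g$. It also has one state for each literal occurrence and one for each conflict. The only action at $h$ leads to a uniformly random conflict. All other actions are deterministic:

- $\iota$ may move to $h$ or to $c_1$;
- $c_j$, for $j\le k$, may move to any occurrence in clause $j$;
- an occurrence in clause $j$ may move to $c_{j+1}$ or to $h$;
- a conflict may move to either of its two occurrences;
- $g$ is absorbing.

Every cycle other than the loop at $g$ passes through $h$. So no policy has more than two recurrent classes.

Suppose the formula is satisfiable, and fix a satisfying assignment. Send each $c_j$ to a true occurrence and each true occurrence onward to the next state $c_{j+1}$. Send each conflict to its false occurrence and each false occurrence to $h$. If $\iota$ moves to $c_1$ with probability $\lambda$, then $\mathrm{Pr}^\infty_\pi(g)=\lambda$. So all of $[0,1]$ is attained.

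Conversely, suppose $0<\mathrm{Pr}^\infty_\pi(g)<1$. Then there is a recurrent class $E$ containing $h$. It contains every conflict, and hence at least one occurrence from each conflict. A path of positive probability from $\iota$ to $g$ avoids the closed set $E$. It therefore has the form
$$\iota,\ c_1,\ o_1,\ c_2,\ \dots,\ c_k,\ o_k,\ g$$
with all occurrences $o_j\notin E$. No two of the $o_j$ form a conflict, so they can all be made true, and the formula is satisfiable.

The specification $(\{g\},[1/2,1/2])$ gives the statement about the relaxed problem.

**Part 2.** Add a state $w$ and deterministic actions $g\to w$ and $w\to\iota$. The transition graph is now strongly connected, so $\Pi_{TP}=\Pi_S$. Require $x_g=1/2$ and $x_w=0$. By (i), a feasible policy never plays $g\to w$. Feasibility is therefore the same as in part 1.

**Part 3.** Split the $n$ variables of a CNF formula into $m$ groups of size at most $\lceil n/m\rceil$. The TSCC $r_k$ has a hub and one state for each assignment to group $k$. The hub may move to any of these states. Each of them may loop or return to the hub. The initial distribution is uniform on the hubs.

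Require the hubs to have total mass $0$. For each clause, require mass at least $1/m$ on the assignment states that satisfy it.

A CPU policy with no mass on the hubs has a single assignment state as its recurrent class in each $r_k$, with mass $1/m$. Every such choice is possible. So the instance is feasible exactly when the formula is satisfiable. Taking $m=n$ gives three states per TSCC.

Now suppose an algorithm runs in time $O((\prod_k|r_k|)^{1-\delta}\ell^{\,d})$ on inputs of length $\ell$. For fixed $m$ we have $\prod_k|r_k|\le2^{n+m}$, and $\ell$ is at most $2^{3n/m}$ times a polynomial in the formula length. Fixing $m>6d/\delta$ solves CNF-SAT in time $O^*(2^{(1-\delta/2)n})$, contrary to SETH.

**Part 4.** Take a Hitting Set instance with universe $[n]$, sets $F_j$ and size bound $k$. The MDP has states $1,\dots,n$ and an absorbing state $g$. Each state $i$ may loop or move to $g$, and $\beta$ is uniform on $[n]$.

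Under a stationary policy, $x_i=1/n$ if $i$ loops with probability one, and $x_i=0$ otherwise. The specifications $(F_j,[1/n,1])$ and $([n],[0,k/n])$ therefore hold exactly when the states with $x_i=1/n$ form a hitting set of size at most $k$. Widening them by $\epsilon=1/(2n)$ admits no further policy. Since $|S|=n+1$ and $\kappa=n$, the result follows from the Hitting Set bound of Cygan et al. (2016). ∎
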